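# THE PRICE OF BLIND BLOCKING IS TWO: CUT-DRIVEN INDEPENDENCE TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One observed node blocks a path if the edge directions are known, and two consecutive nodes block it if they are not. The Path-Driven Independence Testing (PIT) algorithms use this fact to save conditional independence (CI) tests, at the cost of large conditioning sets. We ask how large these sets must be when only an undirected graph containing the skeleton is known, and show that the factor two for one path persists in every graph. To each link we attach a number $\rho$, computed by two maximum flows. Tests that condition on at most $\rho$ nodes decide the link, whereas no algorithm decides it by conditioning on fewer than $\rho/2$ nodes, however many tests it performs. The lower bound follows from a new theorem on acyclic orientations. Both bounds are attained, and the exact optimum is NP-hard to compute.

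## 1 INTRODUCTION

Constraint-based methods learn a Bayesian network by deleting the links between variables that are found to be conditionally independent (Spirtes et al., 2000). Their cost depends on the number of CI tests and on their *order*, the size of the conditioning set. High-order tests are slow and need many samples.

To decide a link $X-Y$, the PC algorithm searches the subsets of the neighbors of either end. PIT (Anonymous) keeps only the neighbors that have a path to the other end, a restriction related to PC\* (Spirtes et al., 2000) and to the necessary path condition of Steck & Tresp (1999). Its variant BPIT also blocks some paths "blindly," by observing two consecutive nodes. That paper identifies the size of the resulting conditioning sets as the bottleneck of BPIT. It does not ask whether this size is forced by the unknown directions or results from blocking the paths in the wrong place.

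Related questions have been answered. In a known directed acyclic graph (DAG), a smallest separating set is a minimum node cut of an ancestral moral graph (Acid & de Campos, 1996; Tian et al., 1998). For Markov networks, the necessary order is the maximum pairwise node connectivity (Korhonen et al., 2024), but these authors point out that the guarantee does not carry over to Bayesian networks. There, small cut sets have been proposed as a heuristic (Abellán et al., 2006), and node cuts of a supergraph of the moral graph have been used to divide the search (Xie & Geng, 2008). Other work describes what low-order tests reveal (Wienöbst & Liśkiewicz, 2020; Kocaoglu, 2023) or bounds the number of tests (Mokhtarian et al., 2022; Franquesa Monés et al., 2026). To our knowledge, no efficiently computable quantity was known to approximate the order that a given undirected graph requires within any constant factor.

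In this paper, we give such a quantity. We cut the graph between $X$ and $Y$ and search only among the ends of the cut links. The candidate set of PIT comes from one particular cut, which can be arbitrarily worse than the best one. We prove that the best cut is within a factor two of every possible algorithm, on every link of every graph.

## 2 BACKGROUND

Let $\mathcal X$ be a set of $N$ variables. The *tail* of a link $V\to Z$ is $V$. A *trail* has distinct nodes and may follow links in either direction; a *walk* may also repeat nodes. Each node counts as its own ancestor. A set $\mathcal U\subseteq\mathcal X\setminus\{X,Y\}$ is *separating* if it d-separates $X$ and $Y$. For non-adjacent nodes of a DAG $\mathcal G$, let $\mathrm{sep}_{\mathcal G}(X,Y)$ be the smallest size of such a set.

**Assumption 1** *The conditional independencies of the distribution are exactly the d-separations of a DAG over $\mathcal X$, the true DAG, and CI tests are answered correctly.*

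Every DAG is the true DAG of some distribution (Meek, 1995). We use two standard forms of d-separation.

- **Moralization** (Lauritzen et al., 1990). $\mathcal U$ is separating if and only if it meets every path between $X$ and $Y$ in the moral graph of the sub-DAG induced by the ancestors of $\{X,Y\}\cup\mathcal U$. The moral graph joins nodes that are adjacent or have a common child.
- **Walks** (Koster, 2002). Two nodes are d-connected given $\mathcal U$ if and only if they are joined by an *open* walk. This is a walk on which each interior occurrence of a node is a collider exactly when that node is in $\mathcal U$.

Let $\mathcal A$ be the set of ancestors of $\{X,Y\}$. An *ancestral trail* is a trail between $X$ and $Y$ inside $\mathcal A$. A set *catches* a trail if it contains the tail of one of its links. Trails are *tail-disjoint* if no node other than $X$ and $Y$ is a tail on two of them. The following lemma restates known facts. All proofs are in the Appendix.

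**Lemma 1** *(Based on Tian et al. (1998) and Darwiche (2009).) Let $X$ and $Y$ be non-adjacent in a DAG $\mathcal G$. (i) Every separating set catches all ancestral trails. (ii) Every subset of $\mathcal A\setminus\{X,Y\}$ that catches all ancestral trails is separating. (iii) $\mathrm{sep}_{\mathcal G}(X,Y)$ is the largest number of tail-disjoint ancestral trails.*

A DAG is *inside* an undirected graph $\mathcal H$ if its skeleton is a subgraph of $\mathcal H$. Throughout PC and PIT, the true DAG is inside the current graph. Fix a link $X-Y$ of $\mathcal H$. Let $\mathcal H^\circ$ be $\mathcal H$ without this link, and let $\mathcal N_V$ be the neighbors of $V$ in $\mathcal H^\circ$.

**Definition 1 (Optimal and informed order)** *The* optimal order *$\mu$ of the link is the least $m$ such that some algorithm, given $\mathcal H$ and using tests of order at most $m$, decides for every true DAG inside $\mathcal H$ whether $X$ and $Y$ are adjacent. The tests may involve any variables, and their number is unlimited. The* informed order *$\sigma$ is the maximum of $\mathrm{sep}_{\mathcal G}(X,Y)$ over the DAGs $\mathcal G$ inside $\mathcal H^\circ$.*

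So $\sigma$ is the number of nodes that someone who knows the DAG may have to observe. Testing all sets of size at most $\sigma$ decides the link, and hence $\mu\le\sigma$.

**Example 1** *Let $\mathcal H^\circ$ consist of $k\geq1$ branches that share only $X$ and $Y$, each of the form*
$$X-\{A_1,\dots,A_n\}-C-D-\{B_1,\dots,B_n\}-Y,\qquad n\ge 2k+2 .$$
*Here every $A_l$ is linked to $X$ and $C$, and every $B_l$ to $D$ and $Y$. PIT searches the subsets of $kn$ neighbors. BPIT observes $k(n+1)$ nodes.*

**Example 2** *Let the true DAG be a naive Bayes network with class $Y$ and features $X_1,\dots,X_n$, augmented by the chain $X_1\to\dots\to X_n$. For the link $X_i-Y$, every other feature has a path to $X_i$ through a common neighbor. Both PIT and BPIT therefore test all $2^{n-1}$ subsets of the other features.*

## 3 CUT-DRIVEN INDEPENDENCE TESTING

### 3.1 THE IDEA

Must the paths be blocked next to $X$ or $Y$? Observing the tail of a link blocks every trail through that link, wherever the link lies. We may therefore cut the graph where it is narrowest. Since we do not know which end of a cut link is its tail, we keep both as candidates.

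The links at $X$ and $Y$ need care, because these two nodes cannot be observed. If $Y$ is not an ancestor of $X$, then $Y$ is not a tail on any ancestral trail, so the links at $Y$ may be cut.

**Definition 2 (Rim)** *A* cut toward $Y$ *is a set $\mathcal L$ with $\{X\}\cup\mathcal N_X\subseteq\mathcal L\subseteq\mathcal X\setminus\{Y\}$. A link of $\mathcal H^\circ$* crosses *it if exactly one of its ends is in $\mathcal L$. The* rim *$\partial\mathcal L$ consists of the ends of the crossing links, other than $Y$. Let $\rho_{XY}$ be the smallest size of such a rim. Define $\rho_{YX}$ by exchanging $X$ and $Y$, and put $\rho=\max(\rho_{XY},\rho_{YX})$.*

**Lemma 2** *Let $\mathcal L$ be a cut toward $Y$ and $\mathcal G$ a DAG inside $\mathcal H^\circ$. (i) If $Y$ is not an ancestor of $X$, some subset of $\partial\mathcal L$ is separating. (ii) If no link at $Y$ crosses $\mathcal L$, then $\partial\mathcal L$ itself is separating.*

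Part (ii) is the blind blocking of BPIT. Part (i) contains the rule of PIT: if $\mathcal L$ is the component of $X$ in $\mathcal H^\circ\setminus\{Y\}$, the rim consists of the neighbors of $Y$ that have a path to $X$. Thus $\rho$ never exceeds the size of the larger candidate set of PIT.

The difficulty is the converse. A single cut can be oriented so that at least half of its rim nodes are tails. A lower bound, however, needs one orientation that gives many tails to all cuts at once. This orientation must also be acyclic, and the trails that it uses must be ancestral. Our main result is that these requirements can be met together.

**Theorem 1** *Every graph $\mathcal H^\circ$ has an acyclic orientation $\mathcal G$ in which $X$ has no parent, $Y$ has no child, and*
$$\mathrm{sep}_{\mathcal G}(X,Y)\ \ge\ \lceil\rho_{XY}/2\rceil .$$

The proof sends $\rho_{XY}$ units of flow from $X$ to $Y$. It then orders the nodes, rerouting the flow whenever a directed cycle would arise, so that each node other than $X$ is a tail for at most two units.

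In such an orientation, tests on other pairs of variables do not help. The next lemma adapts an argument of Korhonen et al. (2024, Theorem 3.1) to DAGs.

**Lemma 3** *Let $X$ and $Y$ be non-adjacent in a DAG $\mathcal G$ in which $X$ has no parent and $Y$ has no child. Adding the link $X\to Y$ does not change the answer to any test of order less than $\mathrm{sep}_{\mathcal G}(X,Y)$.*

### 3.2 THE ALGORITHMS

A smallest rim can be found without enumerating paths. Build a directed network on $\mathcal X$ as follows.

- For each $V\notin\{X,Y\}$, add two nodes $V^-,V^+$ and an arc $(V^-,V^+)$ of capacity one.
- For each such $V$ and each $Z\in\mathcal N_V\cup\{V\}$, add arcs $(Z,V^-)$ and $(V^+,Z)$ of infinite capacity.
- For each $Z\in\mathcal N_X$, add an arc $(X,Z)$ of infinite capacity.

**Lemma 4** *The maximum flow from $X$ to $Y$ in this network has value $\rho_{XY}$. The nodes of $\mathcal X$ on the source side of a minimum cut form a cut toward $Y$ with a smallest rim.*

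**Algorithm 1: Deciding one link**

**Input:** A graph $\mathcal H$ containing the true skeleton, and a link $X-Y$.

1. Compute a smallest rim toward $Y$ and a smallest rim toward $X$.
2. Test $X\perp Y\mid\mathcal U$ for each subset $\mathcal U$ of the first rim and each subset of the second.
3. If an independence is found, return "absent" together with $\mathcal U$. Otherwise return "present."

If one of the two cuts is crossed by no link at $X$ or $Y$, Lemma 2(ii) reduces step 2 to one test. When no graph is given in advance, Algorithm 1 serves as a stopping rule for PIT.

**Algorithm 2: Cut-driven structure learning**

1. Let $\mathcal H$ be the complete graph, with all links undecided.
2. For $m=0,1,\dots$, until no link is undecided, process each undecided link:
   - If $\rho\le m$ in the current graph, run Algorithm 1 and mark the link as decided.
   - Otherwise, test the subsets of size $m$ of the two candidate sets of PIT.
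   - In either case, if an independence is found, delete the link and store the separating set.
3. Apply the orientation rules of PC.

### 3.3 EXAMPLES

**Example 1 (revisited)** *Cutting the $k$ links $C-D$ gives a rim of $2k$ nodes. One test of order $2k$ decides the link, whatever $n$ is. Ordinary node cuts do not capture this behavior. If we contract every link $C-D$, the smallest node cut still has size $k$. However, $\rho$ becomes $kn$, and by Theorem 1 some orientation has no separating set smaller than $kn/2$.*

**Example 2 (revisited)** *For the link $X_i-Y$ of the true skeleton, the cut $\{X_{i-1},X_i,X_{i+1}\}$ toward $Y$ has rim $\{X_{i\pm1},X_{i\pm2}\}$, where indices out of range are omitted. Toward any feature there is a rim of size at most two, since features have degree at most three. By Proposition 2 below, Algorithm 2 learns the network with tests of order at most four, and hence with polynomially many tests.*

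### 3.4 SOUNDNESS, COMPLETENESS, AND OPTIMALITY

**Theorem 2** *For every link of every graph $\mathcal H$,*
$$\lceil\rho/2\rceil\ \le\ \mu\ \le\ \sigma\ \le\ \rho .$$
*Algorithm 1 decides the link with at most $2^{\rho+1}\le 2\cdot4^{\mu}$ tests, each of order at most $\rho\le2\mu$. The lower bound holds even if all other links of $\mathcal H$ are known to be true.*

Taking the maximum over the links gives the same bounds on the order needed to learn the whole skeleton from $\mathcal H$. Table 1 compares the orders on several structures.

Table 1: Worst-case order needed to decide a link.

| Structure | PIT | Algorithm 1 | Optimum $\mu$ |
|---|---|---|---|
| Forest | $0$ | $0$ | $0$ |
| $k$ common neighbors only | $k$ | $k$ | $k$ |
| Example 1 | $kn$ | $2k$ | $k$ |
| Example 2 | $n-1$ | $\le4$ | $\le 4$ |

Could a better choice of candidate sets remove the factor two? Call a family of node sets *complete* if every DAG inside $\mathcal H^\circ$ has a separating set contained in one of its members. The two rims form a complete family. In the worst case, each node saved below $2\sigma$ doubles the number of sets needed.

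**Proposition 1** *(i) If $\mathcal H^\circ$ consists of $k$ common neighbors of $X$ and $Y$, then $\mu=\rho=k$. (ii) In Example 1, $\mu=\sigma=k$ and $\rho=2k$. For $0\le j\le k$, the smallest complete family of sets of size at most $2k-j$ has exactly $2^j$ members.*

An exact counterpart of Theorem 2 cannot be computed in polynomial time unless P = NP.

**Theorem 3** *Given $\mathcal H$ and a link, computing $\mu$ is NP-hard, and so is computing $\sigma$.*

**Proposition 2** *Algorithm 2 returns the Markov equivalence class of the true DAG. Its tests have order at most $\max(d,\rho^*)$, where $d$ is the largest in-degree of the true DAG and $\rho^*$ is the largest value of $\rho$ when $\mathcal H$ is the true skeleton.*

## 4 CONCLUSION

The order of the tests that an undirected graph requires is determined, up to a factor two, by a maximum flow. A search that ignores directions needs at most twice as many candidate nodes as an informed observer needs in the worst case, and this factor cannot be lowered.

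The results assume correct tests and no hidden confounders, and we have not run experiments. Optimality refers to the order of the tests, in the worst case over the DAGs inside $\mathcal H$. An algorithm that has learned some directions may do better on a particular DAG, and we do not claim that the number of tests is optimal.

## A APPENDIX

**Proof of Lemma 1.** Let $\mathcal M$ be the moral graph of $\mathcal G[\mathcal A]$. The nodes $X$ and $Y$ are not adjacent in $\mathcal M$, because a common child in $\mathcal A$ would close a directed cycle.

Deleting the colliders from an ancestral trail leaves a path of $\mathcal M$ whose interior nodes are tails of the trail. Conversely, take a path of $\mathcal M$ from $X$ to $Y$, and insert a common child in $\mathcal A$ between consecutive nodes that are not adjacent in $\mathcal G$. All tails of the resulting walk lie on the path, and the walk contains an ancestral trail. Hence a set avoiding $X$ and $Y$ catches all ancestral trails if and only if it disconnects $X$ from $Y$ in $\mathcal M$.

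The graph in the moralization criterion contains $\mathcal M$, and equals $\mathcal M$ when $\mathcal U\subseteq\mathcal A$. This proves (i) and (ii), and shows that $\mathrm{sep}_{\mathcal G}(X,Y)$ is the size of a minimum node cut of $\mathcal M$. Menger's theorem gives that many internally disjoint paths of $\mathcal M$, and so that many tail-disjoint ancestral trails. By (i), there cannot be more. $\square$

**Proof of Lemma 2.** Every trail between $X$ and $Y$ contains a crossing link, and no crossing link is incident with $X$.

(i) Let $\mathcal U$ be the set of tails of the crossing links of $\mathcal G[\mathcal A]$. The node $Y$ has no child in $\mathcal A$, since it is not an ancestor of $X$ and $\mathcal G$ is acyclic. So $\mathcal U\subseteq\partial\mathcal L\cap\mathcal A$, and Lemma 1(ii) applies.

(ii) On any trail, the tail of a crossing link is an interior non-collider that belongs to $\partial\mathcal L$. It blocks the trail. $\square$

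**Proof of Lemma 3.** The enlarged graph is acyclic, and open walks of $\mathcal G$ remain open in it. For the converse, let $|\mathcal U|<\mathrm{sep}_{\mathcal G}(X,Y)$, where $\mathcal U$ may contain $X$ or $Y$. Then $\mathcal G$ has a walk from $X$ to $Y$ that is open given $\mathcal U\setminus\{X,Y\}$. By passing to a subwalk, assume that it meets $X$ and $Y$ only at its ends. Its first link points out of $X$, and its last link points into $Y$.

In any walk of the enlarged graph that is open given $\mathcal U$, replace each traversal of $X\to Y$ by this walk or its reverse. No occurrence of $X$ or $Y$ changes its collider status. The result is an open walk of $\mathcal G$ with the same ends. $\square$

**Proof of Lemma 4.** Let $\Sigma$ be the source side of a network cut of finite capacity. Then $\mathcal L=\Sigma\cap\mathcal X$ is a cut toward $Y$. A node $V\notin\{X,Y\}$ lies in $\partial\mathcal L$ exactly when $\mathcal N_V\cup\{V\}$ meets both $\mathcal L$ and its complement. In that case $V^-\in\Sigma$ and $V^+\notin\Sigma$. So the capacity is at least $|\partial\mathcal L|$.

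Conversely, given a cut $\mathcal L$ toward $Y$, add $V^-$ to it when $\mathcal N_V\cup\{V\}$ meets $\mathcal L$, and add $V^+$ when $\mathcal N_V\cup\{V\}\subseteq\mathcal L$. This gives a network cut of capacity $|\partial\mathcal L|$. The max-flow min-cut theorem completes the proof. $\square$

**Proof of Theorem 1.** Put $k=\rho_{XY}$. In this proof, a *flow* is a directed multigraph on $\mathcal X$ such that:

- each arc runs along a link of $\mathcal H^\circ$, and there is no directed cycle;
- exactly $k$ arcs leave $X$, none enters $X$, and none leaves $Y$;
- every other node is *balanced*, meaning that equally many arcs enter and leave it.

Each arc is assigned to one of its two ends, its *owner*. The direction of an arc is not the direction of its link in the final DAG. Instead, the owner will become the tail.

*Step 1: The initial flow.* Take an integral maximum flow in the network of Lemma 4. Replace each unit on $(X,Z)$ by an arc $(X,Z)$. Replace each unit passing through $Z,V^-,V^+,Z'$ by arcs $(Z,V)$ and $(V,Z')$ owned by $V$, omitting loops. Then delete directed cycles until none remains.

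The net outflow is $k$ at $X$, $-k$ at $Y$, and zero elsewhere. A maximal directed path with at least one arc must therefore start at $X$ and end at $Y$. By acyclicity, no arc enters $X$ or leaves $Y$. Give all arcs leaving $X$ to $X$. Now $Y$ owns no arc, and every node other than $X$ owns at most one entering arc and at most one leaving arc.

*Step 2: Ordering the nodes.* We keep a list of *finished* nodes, which initially contains only $Y$. A node is *pending* if it differs from $X$, is not finished, and is incident with an arc. We modify the flow and its owners while maintaining three invariants, which hold initially.

- **(a)** $X$ owns all arcs incident with it.
- **(b)** A finished node owns at most two entering arcs and at most two leaving arcs. The other end of each was finished earlier. Every finished node except $Y$ owns at least one arc.
- **(c)** A pending node owns at most one entering arc. It owns either at most one leaving arc, or two leaving arcs that both end at finished nodes.

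While some node is pending, we apply the first available move below.

**Transfer.** Suppose that a pending node $V$ owns no leaving arc. Being balanced, it has a leaving arc $(V,Z)$, which is then owned by $Z$. We have $Z\ne X$, and $Z$ is not finished by (b). Give this arc to $V$. The invariants persist.

If no transfer is available, every pending node owns a leaving arc.

**Finish.** Suppose that all arcs owned by a pending node have their other end finished. Append this node to the list. Invariant (b) follows from (c).

**Reroute.** This move is a cycle cancellation, with a pointer rule similar to the cycle popping of Wilson (1996). If neither earlier move is available, every pending node $V$ owns an arc whose other end is not finished. By (a), that end is pending. There are two cases.

- If $V$ owns a leaving arc $(V,Z)$ with $Z$ pending, call $V$ *forward* and let it point to $Z$ along this arc. By (c), this is the only leaving arc that $V$ owns.
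- Otherwise, call $V$ *backward*. It owns one or two leaving arcs, all ending at finished nodes. It also owns one entering arc $(Z,V)$ with $Z$ pending. Let it point to $Z$ along that arc.

Following the pointers leads to a cycle of pending nodes. The arcs used on this cycle are distinct, since their owners are distinct. The cycle contains both forward and backward nodes, since the flow has no directed cycle.

Delete the pointer arc of each forward node on the cycle, and duplicate the pointer arc of each backward node on the cycle. If $V$ points to $Z$, either operation lowers the net flow from $V$ to $Z$ by one. Hence all nodes remain balanced. The arcs at $X$ and $Y$ are untouched, and deletion and duplication create no directed cycle. So we still have a flow.

Split the backward nodes of the cycle into maximal runs $W_1,\dots,W_j$, where $W_i$ points to $W_{i+1}$ and $W_j$ points to a forward node $T$. For each run, give both copies of the arc $(T,W_j)$ to $T$. Then append $W_j,W_{j-1},\dots,W_1$ to the list, in this order.

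We check the invariants.

- The node $W_j$ now owns only its one or two leaving arcs, which end at previously finished nodes. For $i<j$, the node $W_i$ owns such leaving arcs and the two copies of $(W_{i+1},W_i)$, and $W_{i+1}$ was finished before it. Thus (b) holds.
- The node $T$ has lost the only leaving arc that it owned, and has gained two that end at the finished node $W_j$. It follows only one run, and its owned entering arc, if any, is unchanged. The other forward nodes on the cycle only lose an arc. Thus (c) holds.
- Nodes off the cycle own the same arcs as before. In particular, (a) holds.

Each transfer reduces the number of pending nodes that own no leaving arc, and the other two moves lengthen the list. So the process ends. At that point, every node incident with an arc is either $X$ or finished.

*Step 3: The orientation.* Order $\mathcal X$ by placing $X$ first, then the other unfinished nodes, and then the finished nodes in reverse order of finishing. The last node is $Y$. Let $\mathcal G$ orient every link of $\mathcal H^\circ$ from its earlier end to its later end. Then $\mathcal G$ is acyclic, $X$ has no parent, and $Y$ has no child.

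By (a) and (b), the owner of each arc is the tail of the underlying link. Every finished node except $Y$ therefore has a child that was finished earlier. By induction, all finished nodes are ancestors of $Y$.

At each node other than $X$ and $Y$, pair the entering arcs with the leaving arcs, first pairing as many of the arcs that it owns as possible with each other. Since the flow is acyclic, these pairings split it into $k$ directed paths from $X$ to $Y$. Each is an ancestral trail of $\mathcal G$. By (b) and the choice of pairing, the arcs owned by any node other than $X$ lie on at most two of the paths.

By Lemma 1(i), a separating set contains the owner of an arc of each of the $k$ paths. It therefore has at least $k/2$ nodes. $\square$

**Proof of Theorem 2.** If the link is true, no set separates $X$ and $Y$. If it is absent, one of the two nodes is not an ancestor of the other, and Lemma 2(i) gives a separating subset of the corresponding rim. So Algorithm 1 is correct and $\sigma\le\rho$. It performs at most $2^{\rho_{XY}}+2^{\rho_{YX}}$ tests.

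For the lower bound, assume by symmetry that $\rho=\rho_{XY}$, and take $\mathcal G$ from Theorem 1. Both $\mathcal G$ and $\mathcal G$ with $X\to Y$ added are inside $\mathcal H$ and contain all its other links. By Lemma 3, they agree on every test of order less than $\lceil\rho/2\rceil$. Hence $\mu\ge\lceil\rho/2\rceil$. $\square$

**Proof of Proposition 1.** (i) Each rim is the set of common neighbors, so $\rho=k$. Orient $X\to Z\to Y$ for every common neighbor $Z$. All $k$ of them must be observed, and Lemma 3 gives $\mu\ge k$.

(ii) Consider a cut toward $Y$ and one branch. All $A_l$ are in the cut. If $C$ is outside it, all $A_l$ are in the rim. If $D$ is inside it, all $B_l$ are in the rim. Otherwise both $C$ and $D$ are in the rim. So each branch contributes at least two nodes, and cutting the links $C-D$ attains this. By symmetry, $\rho=2k$. In any DAG inside $\mathcal H^\circ$, the tails of the links $C-D$ that are present block all trails. Thus $\sigma\le k$, and Theorem 2 gives $\mu=\sigma=k$.

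For a complete family, take both ends of $k-j$ fixed links $C-D$, together with one end of each of the other $j$, in all $2^j$ ways. One of these sets contains all the tails.

For the lower bound, orient $A_l\to X$ and $B_l\to Y$ for all $l$ in every branch. Complete each branch either by
$$A_l\to C\ \ (1\le l\le n),\qquad C\to D,\qquad D\to B_1,\qquad B_l\to D\ \ (2\le l\le n),$$
or by the mirror image, which exchanges $A_l$ with $B_l$ and $C$ with $D$. This gives $2^k$ DAGs, in which every node is an ancestor of $X$ or $Y$.

In a branch of the first kind, the trail $(X,A_l,C,D,B_l,Y)$ with $l\ge2$ has tails $A_l$, $C$ and $B_l$. By Lemma 1(i), a separating set that omits $C$ has at least $n-1>2k$ nodes. The mirror case is the same. So a separating set of size at most $2k$ contains the tail of every link $C-D$.

A member of the family that serves any of these DAGs thus contains an end of each link $C-D$. Having at most $2k-j$ nodes, it contains both ends of at most $k-j$ of them. It therefore serves at most $2^{k-j}$ of the $2^k$ DAGs, and at least $2^j$ members are needed. $\square$

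**Proof of Theorem 3.** Deciding whether a bipartite graph has a Hamiltonian path is NP-complete (Garey & Johnson, 1979). Let $\mathcal B$ be a bipartite graph with $n$ nodes and nonempty sides $\mathcal B_1,\mathcal B_2$. Form $\mathcal H^\circ$ by joining each node of $\mathcal B_1$ to $X$, and each node of $\mathcal B_2$ to $Y$, through two paths of length two. The middle nodes of these paths are new and distinct, and we call them *ports*. As $\mu\le\sigma$, it suffices to prove the following two implications.

*If $\mathcal B$ has a Hamiltonian path, then $\mu\ge n-1$.* Choose $R\in\mathcal B_2$, orient the path toward $R$, and discard the other links of $\mathcal B$. For each port $P$ of a node $V\in\mathcal B_1$, orient $X\to P\to V$. For each port $P$ of a node $V\in\mathcal B_2$, orient $V\leftarrow P\to Y$, except that $R\to P\to Y$ for one port of $R$. In this DAG, $X$ has no parent, $Y$ has no child, and every node is an ancestor of $Y$.

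Extend each of the $n-1$ links of the path to a trail between $X$ and $Y$, using each port at most once. This is possible because no node is on more than two of these links. Each node of $\mathcal B$ has exactly one child, so the trails are tail-disjoint. Lemmas 1(iii) and 3 give $\mu\ge n-1$.

*If $\sigma\ge n-1$, then $\mathcal B$ has a Hamiltonian path.* By Lemma 1(iii), some DAG inside $\mathcal H^\circ$ has $n-1$ tail-disjoint trails between $X$ and $Y$. Each enters $\mathcal B$ in $\mathcal B_1$ and leaves it in $\mathcal B_2$, so it uses an odd number of links of $\mathcal B$.

The last node of $\mathcal B$ in a topological order is the tail of no link of $\mathcal B$. This leaves at most $n-1$ possible tails for the $n-1$ trails. Hence, on each trail, all links of $\mathcal B$ have the same tail. There are then at most two such links on the trail, and by parity exactly one.

We obtain $n-1$ links of $\mathcal B$ with distinct tails. A cycle among them would be directed, so they form a spanning tree. A link between a port and a node of $\mathcal B$ lies on at most one trail, since its tail is neither $X$ nor $Y$. So the tree has maximum degree at most two, and it is a Hamiltonian path. $\square$

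**Proof of Proposition 2.** True links are never deleted, so $\mathcal H$ always contains the true skeleton. By Theorem 2, every call of Algorithm 1 is correct.

Let $X$ and $Y$ be non-adjacent in the true DAG, with $Y$ not an ancestor of $X$. Apply the proof of Lemma 2(i) to the true skeleton, taking as the cut the component of $X$ after $Y$ is removed. This gives a separating set of at most $d$ parents of $Y$, each with a path to $X$ that avoids $Y$. It lies in a candidate set of PIT at every iteration. So all false links are deleted by the end of iteration $d$.

Up to that iteration, every test has order at most $d$. In a later iteration $m$, the graph $\mathcal H$ is the true skeleton. A link is then either decided by tests of order at most $\rho^*$, or tested at order $m<\rho\le\rho^*$. All links are decided by iteration $\max(d+1,\rho^*)$.

The orientation step thus receives the true skeleton and a separating set for every non-adjacent pair. From these, the rules of PC return the Markov equivalence class (Spirtes et al., 2000). $\square$
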